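# The Price of the Table: How Well Can One Sample for SAGA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Salehi, Celis and Thiran showed that a bandit sampler comes within a factor 3 of the best fixed sampling distribution, and applied it to both SGD and SAGA. In SAGA, however, a sample also overwrites an entry of the gradient table. Their guarantee, like the sharper regret bounds that followed, evaluates the comparator on the learner's table. We determine what is achievable when each sampler keeps its own. With $n$ datapoints, no online sampler comes within a factor $o(n^{3/2})$ of the optimal cumulative effective variance, even if it sees all $n$ current gradients before every draw. For SGD, the same information gives the factor 1. We match the lower bound with a sampler whose factor is $O(n^{3/2}\log n)$. The distribution that minimizes the variance at each step, which adaptive methods try to learn, is polynomially worse: its factor is $n^2$ up to logarithms. With bandit feedback the best factor is $\Theta(n^3)$, and uniform sampling attains it.

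## 1 Introduction

Suppose that $f(w)=\frac1n\sum_{i=1}^n\phi_i(w)$ is minimized over $\mathbb R^d$ by SAGA [2]. Write $g_i^t=\nabla\phi_i(w^t)$ for $0\le t\le T$. The method keeps a table $z_1^t,\dots,z_n^t$, initialized by $z_i^1=g_i^0$. At step $t\ge1$ it draws $i_t$ from a distribution $p^t$, forms the unbiased estimator

$$\hat g^t=\frac{g^t_{i_t}-z^t_{i_t}}{np^t_{i_t}}+\frac1n\sum_i z_i^t,$$

and overwrites entry $i_t$ with $g^t_{i_t}$. Call $E_i^t=\|g_i^t-z_i^t\|$ the *error* of entry $i$. Up to a factor $n^{-2}$, the part of the variance that depends on $p^t$ is the *effective variance*

$$\mathbb V^t=\sum_i\frac{(E_i^t)^2}{p_i^t}\ \ge\ \Big(\sum_iE_i^t\Big)^2,\tag{1}$$

with $0/0=0$. Equality holds for $p_i^t\propto E_i^t$. We call this rule the *ideal sampler*.

The algorithm MABS of Salehi, Celis and Thiran [1] asymptotically keeps $\sum_t\mathbb V^t$ within a factor 3 of its value under the best fixed distribution. Their Remark 3 proposes to go further and compete with the best distribution at each step. Borsos, Krause and Levy [3] reduced the factor to 1, with regret $\tilde O(n^{1/3}T^{2/3})$. Bounds against changing distributions appear in [4, 5].

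In these bounds the learner and the comparator face the same numerators. For SAGA, the numerators in (1) are produced by the learner's own draws, and another sampler would have had another table. This is the distinction between regret and policy regret [6]. The effect of a *fixed* distribution on the table is accounted for in the convergence analyses [7, 8]. The closest lower bound we know is due to Usami [9], who counts the refreshes needed to keep a single cached value within a prescribed error.

*How close can a sampler come to the smallest achievable variance, once it is responsible for its own table?*

### Our Contributions

As in the main theorem of [1], we treat the gradients $g=(g_i^t)$ as an arbitrary input. We fix this sequence in advance, so that the only feedback is through the table.

A sampler may use private randomness, and $p^t$ is the law of $i_t$ given its whole past. It is *online* if it uses only $g^0,\dots,g^t$ at step $t$. It is a *bandit* sampler if it sees only $g^0$ and the gradients it has drawn. Define

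$$\mathrm{Cost}(g)=\mathbb E\sum_{t=1}^T\mathbb V^t,$$

and let $\mathrm{OPT}(g)$ be the infimum of this cost over samplers that know all of $g$. The *ratio* of a sampler is the smallest $\rho$ with $\mathrm{Cost}(g)\le\rho\,\mathrm{OPT}(g)$ for every $g$.

**Theorem 1 (informal statement of Theorems 2–4).** *The ratios are as follows, where $\tilde\Theta$ hides powers of $\log n$.*

| Sampler | SGD (no table) | SAGA |
|---|---|---|
| best online sampler | $1$ | $\tilde\Theta(n^{3/2})$ |
| ideal sampler | $1$ | $\tilde\Theta(n^2)$ |
| best bandit sampler | at most $n$ | $\Theta(n^3)$ |

*The lower bounds hold for bounded gradients, even if an additive $o(T)$ term is allowed.*

The SGD column follows from the Cauchy–Schwarz inequality. We establish the SAGA column in three parts:

- a lower bound for all online samplers (Section 2);
- a sampler that matches it up to one logarithm (Section 3);
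- bounds for the ideal sampler and for bandit samplers, including MABS (Section 4).

Throughout, $C$ and $\lesssim$ involve only absolute constants, and $\ell=\lceil n^{3/4}\rceil$. An entry is *stale* if its error is nonzero, and a table is *clean* if it has no stale entry.

## 2 A Lower Bound for Online Samplers

A stale entry must always receive positive probability. The next lemma shows that leaving it unsampled has a price quadratic in the delay.

**Lemma 1.** *Let $g_i^t$ be constant on a window of $L$ steps. Let $\mathcal S$ be the event that entry $i$ has error at least $a$ at the first step and is not sampled in the window. Then the expected contribution of datapoint $i$ to the cost of the window is at least $a^2L^2\,\mathbb P(\mathcal S)$.*

**Theorem 2.** *There is an absolute constant $c_0>0$, and for each large $n$ a number $\epsilon_n>0$, with the following property. For every online sampler and for arbitrarily large $T$, some scalar sequence with values in $[0,1]$ satisfies*

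$$\mathrm{Cost}(g)\ge c_0\,n^{3/2}\,\mathrm{OPT}(g)+\epsilon_nT.$$

Both proofs are in Appendix A.1. The exponent comes from three constraints on a sampler with ratio $\rho$.

1. It can postpone recording a large change for only about $\sqrt\rho$ steps. Small late corrections therefore leave it with $\Omega(n)$ slightly wrong entries, which a sampler with foresight avoids.
2. It can afford to leave those entries alone for only about $\rho$ steps.
3. Meanwhile a stream of changes, one per step, uses up all the samples. Freeing a sample requires ignoring a change until it is overwritten, about $n$ steps later. This has relative cost $n^2$.

Together these force $n\cdot n^2/\rho\lesssim\rho$.

The first step uses the fact that a table can store a value only while that value is current, which also drives the lower bound in [9]. Preserving a backlog by a stream of unit jobs is a standard device in scheduling lower bounds, such as [10].

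**Remark 1.** Every scalar sequence arises from least squares: take $\phi_i(w)=w_i^2/2$ along the path $w^t=(g_1^t,\dots,g_n^t)$. If nonconvex sub-costs are allowed, it also arises from SAGA's own iterates. Take $\phi_i(s,y)=-s+y\,h_i(s)$, with $h_i$ smooth and equal to $g_i^t$ near $s=t$. Starting from $s^0=0$ with unit step size, every sampler produces $s^t=t$ and $\nabla\phi_i(w^t)=(-1,g_i^t)$.

## 3 A Sampler with the Optimal Exponent

We first build a virtual process that may refresh one extra entry every $\Theta(\sqrt n)$ steps. This is resource augmentation in the sense of [11]. We then imitate it with one sample per step.

### 3.1 The virtual process

For each datapoint, the process keeps a virtual entry $y_i$ and an anchor $b_i$, both initially $g_i^0$. Dropping time indices, put

$$u_i=\|g_i-b_i\|,\qquad v_i=\|b_i-y_i\|,\qquad r_i=\|g_i-y_i\|.$$

To *reset* $i$ is to set $y_i=b_i=g_i$. To *freeze* $i$ is to set $b_i=g_i$ only.

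Datapoint $i$ owns two *bids*: a live bid $5u_i^2$ and a frozen bid $v_i^2$. Let $s$ be the vector of all $2n$ bids. For any nonnegative vector, $s_{(k)}$ denotes its $k$th largest coordinate, and is zero when $k$ exceeds its length. The *pool* consists of the $\ell$ largest bids, with ties broken in a fixed way. Define

$$\omega_j=\min\{(1+j/\sqrt n)^2,\sqrt n\},\qquad \Lambda(s)=\sum_{j=1}^{2n}\omega_j\,s_{(\ell+j)}.$$

The quantity $\Lambda(s)$ plays the role of the price of one wasted sample. Finally, let $m=\lfloor\sqrt n/C_0\rfloor$, where the absolute constant $C_0$ is fixed in the proof.

> **Algorithm 1 (virtual process, step $t$).** Let $i^*$ maximize $u_i$. Set $\alpha=1/2$ if $u_{i^*}^2>\Lambda(s)$, and $\alpha=0$ otherwise. Do exactly one of the following.
>
> **(a)** With probability $\alpha$, let $I=i^*$.
>
> **(b)** For each $1\le j\le 2n-\ell$, with probability $1/(n\omega_j)$, let $I$ be the owner of the bid of rank $\ell+j$.
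>
> **(c)** With the remaining probability, draw independent uniform pool bids $e,e'$, with owners $I,I'$. If $m$ divides $t$, reset $I'$ (an *extra* reset). Otherwise, freeze $I'$ if $e'$ is live.
>
> Then reset $I$.

Given the past, let $\pi_i$ be the probability that $I=i$, and let $\pi_i'\le\pi_i$ be the probability of an extra reset of $i$.

**Lemma 2.** *For large $n$ and every sequence $g$,*

$$\mathbb E\sum_{t,i}\frac{r_i^2}{\pi_i}\lesssim n^{3/2}\,\mathrm{OPT},\qquad \mathbb E\sum_{t,i}\pi_ir_i^2\lesssim\mathrm{OPT},\qquad \mathbb E\sum_{t,i}\pi_i'r_i^2\lesssim\frac{\mathrm{OPT}}{\sqrt n}.$$

The proof, in Appendix A.2, is a potential argument in the style of [12], with the draws of the process coupled to those of the comparator.

### 3.2 One sample per step

Call $i$ a *debtor* if its latest reset took place at a step at which $i$ was not the real sample. Let $\tau_i$ be the time of its latest reset, or $0$ if there has been none.

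> **Algorithm 2 (pool-and-repair sampling, step $t$).** Put $h_i=8/(32n+t-\tau_i)$. Let $\eta_i=h_i$ if $i$ is a debtor and $h_i>\pi_i$, and let $\eta_i=0$ otherwise. Put $\kappa=\sum_i\eta_i\le1/4$.
>
> Run one step of Algorithm 1. Using independent randomness, sample $i$ with probability $\eta_i$ (a *repair*), and sample $I$ with probability $1-\kappa$. Thus $p_i=\eta_i+(1-\kappa)\pi_i$.

The virtual process never learns when repairs take place. This independence keeps repairs rare.

**Theorem 3.** *For large $n$, every $d$ and $T$, and every sequence $g$, Algorithm 2 satisfies*

$$\mathrm{Cost}(g)\le Cn^{3/2}\log n\cdot\mathrm{OPT}(g).$$

The proof is in Appendix A.3. The algorithm reads all $n$ gradients at each step, so its purpose is to show that Theorem 2 has the right exponent.

## 4 The Ideal Sampler and Bandit Samplers

**Theorem 4.** *For large $n$, the following hold.*

1. *The ratio of the ideal sampler is at most $16n^2$, and is $\Omega(n^2/\log^2n)$.*
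2. *The ratio of uniform sampling is at most $16n^3$, and that of every bandit sampler is $\Omega(n^3)$.*

*Both lower bounds hold in the stronger form of Theorem 2.*

So a method that learned the per-step optimum perfectly would still miss the best online ratio by a factor of almost $\sqrt n$.

**Remark 2.** Even a fixed distribution with its own table can beat MABS by more than a factor 3. Let $g_1^t=t$ and let the other gradients be constant. Always sampling datapoint 1 costs 1 per step. MABS has $p_1^t\le\bar p=0.6+0.4/n$, so in the limit the age of its first entry stochastically dominates a geometric variable with parameter $\bar p$. Its cost per step is asymptotically at least $(2-\bar p)/\bar p^3$, which tends to $175/27>6$ as $n$ grows. This does not contradict [1], whose comparator uses the table of MABS.

We have followed [1] in measuring the effective variance. For the pseudo-variance $\mathbb E\|\hat g^t-\nabla f(w^t)\|^2$, no guarantee of this kind exists.

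**Proposition 1.** *If the cost is the cumulative pseudo-variance, every online sampler has infinite ratio, already for $n=d=2$.*

Appendix A.4 proves Theorem 4 and Proposition 1.

## 5 Conclusion and Future Work

For SGD along a given path, the only obstacle to optimal sampling is ignorance of the current gradient norms. For SAGA, a gap of $\tilde\Theta(n^{3/2})$ remains when the gradients are known, and minimizing the variance step by step does not attain even that.

These are worst-case statements about variance, and they do not imply lower bounds on convergence rates. We leave open whether the logarithm in Theorem 3 is needed, and what the ratios become along the trajectories of SAGA on smooth strongly convex problems.

## A Appendix

### A.1 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Condition on the error being at least $a$ at the first step. Number the steps $1,\dots,L$. Let $\tau$ be the first step at which $i$ is sampled, or $L$ if there is none. Since $1/p\ge2s-s^2p$,

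$$\mathbb E\sum_{s\le\tau}\frac1{p_i^s}\ \ge\ \mathbb E\tau^2-\mathbb E\sum_{s\le\tau}s^2p_i^s\ =\ \mathbb E\tau^2-\mathbb E[\tau^2;\ i\text{ is sampled}]\ =\ L^2\,\mathbb P(i\text{ is not sampled}).$$

The error is at least $a$ up to and including step $\tau$. ∎

**Proof of Theorem 2.** We construct a random integer-valued block, and then repeat and rescale it. Put

$$R=\lfloor n/(32\ell)\rfloor,\quad M=R\ell,\quad N=\lfloor n/2\rfloor,\quad L=\ell^2,\quad A=\lceil\sqrt n\rceil.$$

Then $n/64\le M\le n/32$. Group $16M$ datapoints into $8M$ pairs, and *mark* one member of each pair, independently and uniformly. Set aside $N$ other datapoints as the *stream*. All gradients start at zero.

*Phase 1* has $R$ rounds. A round consists of $\ell$ cells of 17 steps, followed by a pause of $\ell$ steps. A cell treats eight new pairs, using two steps for each, and ends with a spare step in which nothing changes. Both gradients of a pair become $\ell$ at its first step and $\ell+1$ at its second. At the first step of the pause, all marked gradients of the round return to $\ell$. The phase lasts $18M$ steps.

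*Phase 2* lasts $2L$ steps. At each step the next stream gradient, in cyclic order, toggles between $0$ and $A$.

*Phase 3* returns the gradients to zero one at a time, and ends with $n^2$ all-zero steps.

**The comparator pays $O(n^{5/2})$ for every marking.** Call a datapoint *missed* if its gradient is at least $\ell$ and its entry is still $0$. Each step of a cell has a target:

- at the first step of a pair, its marked member;
- at the second step, its unmarked member;
- at a spare step, a missed datapoint if there is one, and a stream datapoint otherwise.

The comparator samples the target with probability $0.99$. Otherwise it uses the ideal distribution, and we call the step *bad*. Its cost at the step is at most 100 times the square of its total error. Outside the cells it uses the ideal sampler.

Consider a round that starts with a clean table. Let $Q_k$ be the number of missed datapoints after cell $k$, and let $B_k$ be the number of bad steps in that cell. Then $Q_k\le(Q_{k-1}+B_k-1)_+$, and $B_k$ is independent of $Q_{k-1}$. Hence

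$$\mathbb E2^{Q_k}\le1+\tfrac12(1.01)^{17}\,\mathbb E2^{Q_{k-1}},$$

which gives $\mathbb E2^{Q_k}\le5/2$. Throughout the cell or pause that follows cell $k$, the total error is at most $(\ell+1)(Q_k+16)+16\ell$. So every step of the round has expected cost $O(\ell^2)$.

An entry is stale at the start of the pause only if its own target step was bad, or if it was sampled at a bad step. There are therefore at most $2\sum_kB_k$ stale entries. The ideal sampler corrects one per step, so the table is clean after the pause unless $\sum_kB_k>\ell/2$. This binomial variable has mean $0.17\ell$, so the exception has probability $e^{-\Omega(\ell)}$.

If the exception ever occurs, the comparator uses the ideal sampler for the rest of the block. This costs at most a polynomial in $n$, which is negligible in expectation. Otherwise, each step of Phases 2 and 3 costs the square of the single change made at that step. The total is $O(M\ell^2+LA^2+n\ell^2)=O(n^{5/2})$. In all cases the block ends with a clean table.

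**An online sampler that starts clean pays $\Omega(n^4)$.** Let $\mathcal C$ be its expected cost, averaged over the marks. Let $X$ be its number of stale entries after Phase 1.

Call a pair *lucky* if its marked member is sampled at the first step of the pair. The mark is independent of everything seen by then, so the expected number of lucky pairs is at most $4M$. Call a pair *postponed* if its marked member is not sampled from that step until the pause begins. Let $k_r$ be the number of postponed pairs in round $r$.

For each paired datapoint, count its samples in Phase 1, and add one if its entry is stale at the end of the phase. The count is always at least 1. If a pair is neither lucky nor postponed, its marked member stores $\ell+1$ at some time, so that member's count is at least 2. Summing gives

$$18M+\mathbb EX\ge24M-4M-\mathbb E\sum_rk_r.\tag{2}$$

At the first step of the $j$th postponed pair of a round, the total error is at least $j\ell$. By (1), the round costs at least $\ell^2k_r^3/3$. If $\mathbb E\sum_rk_r\ge M$, Jensen's inequality gives $\mathcal C\ge R\ell^5/3\gtrsim n^4$. Otherwise (2) gives $\mathbb EX\ge M$, which we now assume.

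Let $X'$ of these $X$ entries remain unsampled during the first $L$ steps of Phase 2. By Lemma 1, $\mathbb EX'\le\mathcal C/L^2$.

Let $K$ be the number of toggles that meet an entry which is already stale. Such an entry had error $A$, and was not sampled, during the preceding $N$ steps. For each datapoint these windows are disjoint, so Lemma 1 gives $\mathbb EK\le\mathcal C/(AN)^2$.

Each of these $K$ toggles removes a stale stream entry, and every other toggle creates one. Each sample removes at most one, and at least $X-X'$ of the first $L$ samples lie outside the stream. So at each of the last $L$ steps, at least $X-X'-2K$ entries have error $A$. By (1) and Jensen's inequality,

$$M\le\mathbb EX\le\frac{\mathcal C}{L^2}+\frac{2\mathcal C}{(AN)^2}+\sqrt{\frac{\mathcal C}{A^2L}}.$$

One of the three terms is at least $M/3$, and each possibility gives $\mathcal C\gtrsim n^4$.

**Repetition.** Concatenate $H$ independent blocks. The comparator pays $O(Hn^{5/2})$. The online bound applies conditionally whenever a block starts with a clean table. If a block starts with an unclean table with probability $\theta$, Lemma 1 charges at least $\theta n^4$ to the preceding $n^2$ all-zero steps.

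The expected online cost is therefore $\Omega(Hn^4)$, and some fixed marking attains this. Dividing the sequence by $\ell+1$ and taking $c_0$ small proves the theorem. ∎

### A.2 Proof of Lemma 2

Fix a comparator of finite cost. At the current step, let $c_i$ be its entries, $q$ its distribution and $J\sim q$ its draw. Put

$$\delta_i=\|g_i-c_i\|,\qquad\sigma^2=\sum_i\frac{\delta_i^2}{q_i}\ge\Big(\sum_i\delta_i\Big)^2,\qquad D_i=\|c_i-b_i\|.$$

It suffices to prove the three bounds with $\mathcal O=\mathbb E\sum_t\sigma_t^2$ in place of OPT. Until (12), expectations are conditional on the joint past, and a prime on a state variable denotes its value after the step.

We use the following elementary properties of the weights:

$$1\le\omega_j\le4j,\quad\omega_{2j}\le4\omega_j,\quad\omega_j\le\omega_{j+1}\le\Big(1+\frac3{\sqrt n}\Big)\omega_j,\quad\sum_{j\le2n}\omega_j\le2\ell^2,\quad\sum_{j\le2n}\frac1{\omega_j}\le3\sqrt n.$$

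In particular, case (b) has probability at most $3/\sqrt n$, and case (c) has probability at least $1/3$.

Let $G$ be the mean bid in the pool, let $Y=u_{i^*}^2+v_{i^*}^2$, and let $\bar s_i$ be the larger bid of $i$. Then $r_i^2\le3\bar s_i$. In case (c), $\mathbb E\bar s_I=\mathbb E\bar s_{I'}\le2G$.

**Step 1: values.** Give the live bid of $i$ the *value* $4D_i^2$, and its frozen bid the value $v_i^2$. Let $x$ be the vector of values, and put $X_i=4D_i^2+v_i^2$. The values depend only on $c$, $b$ and $y$, so they do not change when $g$ moves.

Let $\delta_e=\delta_i$ for the live bid $e$ of $i$, and let $\delta_e=0$ for frozen bids. Since $|u_i-D_i|\le\delta_i$, Young's inequality gives

$$x_e\le s_e+20\delta_e^2,\qquad s_e\le\tfrac43x_e+80\delta_e^2,\qquad5u_i^2+r_i^2\le7u_i^2+2v_i^2\le2X_i+56\delta_i^2.\tag{3}$$

Nonnegative vectors satisfy $(a+a')_{(k+j-1)}\le a_{(k)}+a'_{(j)}$. Moreover, $\sum_j\omega_j\delta_{(j)}^2\le4\sum_jj\delta_{(j)}^2\le4\sigma^2$.

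Thus $x_{(\ell+j)}\le s_{(\ell+\lceil j/2\rceil)}+20\delta^2_{(\lceil j/2\rceil)}$, and a similar bound holds with $x$ and $s$ exchanged. Writing $\Lambda=\Lambda(x)$ from now on, we obtain

$$\Lambda\lesssim\Lambda(s)+\sigma^2,\qquad\Lambda(s)\lesssim\Lambda+\sigma^2,\qquad\alpha\Lambda\lesssim\alpha Y+\sigma^2.\tag{4}$$

Define the following function, which is held fixed during the step:

$$\psi(a)=\sum_{j=1}^{2n}\omega_j\min\{a,x_{(\ell+j)}\}.$$

It is nondecreasing, concave, subadditive and $2\ell^2$-Lipschitz. It also satisfies $\min\{a,\Lambda\}\le\psi(a)\le\Lambda$. Put $\psi_i=\psi(4D_i^2)+\psi(v_i^2)$.

A pool bid $e$ has $x_{(\ell+j)}\le s_e+20\delta_{(j)}^2$ for every $j$. Hence $\psi(s_e)\ge\Lambda-80\sigma^2$. If $i$ owns $e$, then (3) and concavity give the following inequalities, each up to an additive $C(\sigma^2+\ell^2\delta_i^2)$:

$$\Lambda\le\psi_i\ \ \text{ if $e$ is frozen};\qquad\Lambda\le\tfrac43\psi_i\ \text{ and }\ \Lambda+\psi(r_i^2)\le2\psi_i\ \ \text{ if $e$ is live}.\tag{5}$$

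Call a datapoint *touched* if it is reset or frozen in this step. Put

$$B=4D_J^2\,\mathbf 1[J\text{ is untouched}],\qquad Z=\psi(B).$$

If $\alpha=1/2$, then $B\le8Y+8\sigma^2$. If $\alpha=0$, then $B\lesssim\Lambda+\sigma^2$ by (4), while $Z\ge\min\{B,\Lambda\}$. In both cases,

$$B\lesssim Z+\alpha Y+\sigma^2.\tag{6}$$

**Step 2: coupling.** Since $g$ is fixed, the two processes can be coupled in any way without changing either cost. In cases (a) and (b), draw $J$ independently. In case (c), let $K$ be whichever of $I,I'$ has the larger $\delta$, and couple $J\sim q$ maximally with $K$. Given case (c), we have $\mathbb P(K=i)\le4/\ell$, so

$$\mathbb P(K=i\ne J)\le(4/\ell-q_i)_+\le\frac4{\ell^2q_i}.$$

By independence, $\mathbb E\min\{\delta_I,\delta_{I'}\}^2\le(\mathbb E\delta_I)^2\le4\sigma^2/\ell^2$. Therefore the quantities $\varepsilon_i=\sigma^2+\ell^2\delta_i^2\mathbf 1[J\ne i]$ satisfy

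$$\mathbb E[\varepsilon_I+\varepsilon_{I'}\mid\text{case (c)}]\le10\sigma^2.\tag{7}$$

**Step 3: the change in $\sum_i\psi_i$.** Put $\Delta_i=\psi_i'-\psi_i-\Lambda\mathbf 1[J=i]$, so that the total change is $\Lambda+\sum_i\Delta_i$. If $J$ is untouched, then $\Delta_J\le-Z$.

Call the step *regular* if case (c) occurs and $I\ne I'$. Set $\gamma(e)=0$ for a frozen bid, and $\gamma(e)=\min\{\psi_i,\Lambda-\psi_i\}$ for the live bid of $i$. In a regular step, two bounds hold.

- *If $i$ is reset through the bid $e$, then $\Delta_i\le\min\{-\frac34\Lambda,\ \gamma(e)-\Lambda\}+C\varepsilon_i$.* If $J=i$, then $\Delta_i=-\psi_i-\Lambda$, and $\gamma(e)\ge-\psi_i$. Otherwise $\Delta_i=\psi(4\delta_i^2)-\psi_i$, and (5) applies.
- *If $i$ is frozen through the bid $e'$, then $\Delta_i\le-\gamma(e')+C\varepsilon_i$.* If $J=i$, then $\Delta_i=\psi(r_i^2)-\psi_i-\Lambda\le-\psi_i$. Otherwise $\Delta_i=\psi(r_i^2)+\psi(4\delta_i^2)-\psi_i\le\psi_i-\Lambda+C\varepsilon_i$ by (5).

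Apart from the terms $-Z+C(\varepsilon_I+\varepsilon_{I'})$, the total change in a regular step is thus at most $-\Lambda/2$ if $m\mid t$, and at most $\gamma(e)-\gamma(e')$ otherwise. By symmetry, $\gamma(e)-\gamma(e')$ has mean zero on regular steps.

In an irregular step the total change is at most $6\Lambda\le7\Lambda-Z$. Such a step has probability at most $\alpha+3/\sqrt n+2/\ell$. Using (4) and (7), and writing $W=G+\alpha Y+\Lambda/\sqrt n$, we get

$$\mathbb E\sum_i(\psi_i'-\psi_i)\le-\tfrac12\Lambda\mathbf 1[m\mid t]-\mathbb EZ+C(W+\sigma^2).\tag{8}$$

**Step 4: the first potential.** Let

$$\Phi=\sum_{j=1}^{2n}\omega_j\sum_{k\ge\ell+j}x_{(k)},$$

so that $\Phi\ge\Lambda$. For every $L\ge1$,

$$\sum_{k\ge L}x_{(k)}=\max_{\lambda\ge0}\Big[\sum_e\min\{x_e,\lambda\}-(L-1)\lambda\Big],$$

and the maximum is attained at $\lambda=x_{(L)}$. So the increase of this tail sum is at most $\sum_e(\min\{x_e',\lambda\}-\min\{x_e,\lambda\})$, evaluated at $\lambda=x'_{(L)}$.

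At most six values change in a step. Hence this expression is 6-Lipschitz in $\lambda$, and $x'_{(L)}\in[x_{(L+6)},x_{(L-6)}]$. Replacing $\lambda$ by $x_{(L)}$ and summing with the weights gives

$$\Phi'-\Phi\le\sum_i(\psi_i'-\psi_i)+6\mathcal R,\qquad|\Lambda'-\Lambda|\le\mathcal R,\qquad\mathcal R=\sum_j\omega_j\big(x_{(\ell+j-6)}-x_{(\ell+j+6)}\big).$$

For $k\ge7$, the coefficient of $x_{(\ell+k)}$ in $\mathcal R$ is at most $\omega_{k+6}-\omega_{k-6}\lesssim\omega_k/\sqrt n$. For $-5\le k\le6$ it is $O(1)$. Also $x_{(\ell-5)}\le2G+20\sigma^2$. Therefore $\mathcal R\lesssim W+\sigma^2$.

To spread the gain from the extra resets over time, put

$$\theta_t=\frac{(t-1)\bmod m}{m},\qquad\tilde\Phi=\Phi-\tfrac12\theta_t\Lambda\ge0.$$

Since $\theta_{t+1}-\theta_t=1/m-\mathbf 1[m\mid t]$, inequality (8) gives

$$\mathbb E(\tilde\Phi'-\tilde\Phi)\le-\frac\Lambda{2m}-\mathbb EZ+C_1(W+\sigma^2).\tag{9}$$

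Here $C_1\ge1$ is an absolute constant that does not depend on $m$. We fix $C_0=4C_1$.

**Step 5: the second potential.** Let $\Psi=\sum_iX_i$. A reset leaves $X_i'\le4\delta_i^2$, and freezing leaves $X_i'\le r_i^2+4\delta_i^2$. Up to $C\sigma^2$, the touched datapoints contribute the following to $\Psi'-\Psi$.

- In case (a), at most $-Y$. In case (b), at most $0$.
- In case (c) with $m\mid t$, at most $-X_I$. By (3), its mean is at most $-\frac34G$.
- In case (c) with $m\nmid t$, at most
$$-X_I+(r_{I'}^2-X_{I'})\mathbf 1[e'\text{ is live}]+X_I\mathbf 1[I=I'].$$
By the last inequality in (3), the first two terms together have mean at most $-G$. The third has mean at most $(2/\ell)\,\mathbb EX_I\le(2/\ell)(4G+20\sigma^2)$.

For any $\epsilon\in(0,1]$, an untouched $J$ contributes $4u_J^2-4D_J^2\le\epsilon B+8\sigma^2/\epsilon$. Case (c) has probability at least $1/3$, so (6) gives

$$\mathbb E(\Psi'-\Psi)\le-G/6-\alpha Y+C\epsilon(\mathbb EZ+\alpha Y)+C\sigma^2/\epsilon.\tag{10}$$

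Add $12C_1$ times (10) to (9), and take $\epsilon$ to be a small absolute constant. Since $1/(2m)\ge2C_1/\sqrt n$, the potential $\Theta=\tilde\Phi+12C_1\Psi$ satisfies

$$\mathbb E(\Theta'-\Theta)\le-W-\tfrac12\mathbb EZ+C\sigma^2.\tag{11}$$

This potential is nonnegative and starts at zero. Summing over time gives

$$\mathbb E\sum_t\big(G+\alpha Y+\Lambda/\sqrt n+Z\big)\lesssim\mathcal O.\tag{12}$$

**Step 6: the three bounds.** If the larger bid of $i$ is in the pool, then $\pi_i\ge1/(3\ell)$. If it has rank $\ell+j$, then $\pi_i\ge1/(n\omega_j)$. So $\sum_ir_i^2/\pi_i\le9\ell^2G+3n\Lambda(s)$, and the first bound follows from (4) and (12).

Cases (a) and (c) contribute at most $2\alpha Y$ and $6G$ to $\sum_i\pi_ir_i^2$. Case (b) contributes $O(G)$, because it selects each datapoint with probability at most $2/n$, and a datapoint with no pool bid has $\bar s_i\le G$. This proves the second bound.

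For the third, we have $\sum_i\pi_i'r_i^2\le6G\,\mathbf 1[m\mid t]$. Let $\Gamma$ be the sum of the $\ell$ largest values. By (3),

$$\Gamma\le\ell G+20\sigma^2,\qquad\ell G\le\tfrac43\Gamma+80\sigma^2.$$

In one step, $\Gamma$ increases by at most $r_{I'}^2+2B+16\sigma^2$, where the first term is present only in case (c). By (6) and (12), these increases have expected sum $\lesssim\mathcal O$.

For $m\mid t$, the number $\Gamma_t$ is at most the average of $\Gamma$ over the window $(t-m,t]$, plus the increases within that window. Therefore $\mathbb E\sum_{m\mid t}\Gamma_t\lesssim(\ell/m+1)\mathcal O$. It follows that

$$\mathbb E\sum_{m\mid t}G_t\lesssim(1/m+1/\ell)\,\mathcal O\lesssim\mathcal O/\sqrt n.\qquad∎$$

### A.3 Proof of Theorem 3

**Repairs are rare.** Condition on the entire trajectory $\mathcal W$ of Algorithm 1, and put $\bar\kappa_t=\mathbb E[\kappa_t\mid\mathcal W]$. This conditioning does not affect the random numbers used to decide repairs. Hence a repair occurs at step $s$ with conditional probability $\bar\kappa_s$.

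The datapoints whose latest reset was an extra one were reset at distinct multiples of $m$. Their contribution to $\kappa_t$ is at most

$$\sum_{j=0}^{n-1}\frac8{32n+jm}\lesssim\frac{\log n}{\sqrt n}.$$

Any other datapoint $i$ is a debtor only if a repair occurred at step $\tau_i$, and $\tau_i$ is determined by $\mathcal W$. Since $h_i\le1/(4n)$,

$$\bar\kappa_t\le\frac{C\log n}{\sqrt n}+\frac14\max_{s<t}\bar\kappa_s.$$

By induction, for every $\mathcal W$ and every $t$,

$$\bar\kappa_t\lesssim\frac{\log n}{\sqrt n}.\tag{13}$$

**The real table follows the virtual one.** We now condition only on the past. Put $\beta_i=\|z_i-y_i\|$ and $\Xi_i=\beta_i^2/h_i^2$. Both vanish unless $i$ is a debtor. Every datapoint has $p_i\ge\frac34\pi_i$, and every debtor has $p_i\ge\frac34h_i$. There are three possibilities for $i$ in a step.

- It is sampled, with probability $p_i$. Then $\beta_i'\le r_i$ after a repair, and $\beta_i'=0$ otherwise.
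- It is reset but not sampled, with probability $\nu_i\le\kappa\pi_i+\pi_i'\le\frac53p_i$. Then $(\beta_i')^2\le\frac54\beta_i^2+5r_i^2$, and $1/h_i'\le\min\{1/h_i,5n\}$.
- Neither happens, and $\beta_i'=\beta_i$.

In all cases $1/h_i'\le(1+h_i/8)/h_i$. Also $\eta_i/h_i^2\le1/\pi_i$, by the definition of $\eta_i$. Hence

$$\mathbb E\Xi_i'\le(1+h_i/8)^2(1-p_i+\nu_i/4)\,\Xi_i+\frac{2r_i^2}{\pi_i}+125n^2\nu_ir_i^2.$$

For a debtor, the coefficient of $\Xi_i$ is at most $(1+p_i/6)^2(1-7p_i/12)\le1-2p_i/9$. Moreover $\beta_i^2/p_i\le\frac{16}9p_i\Xi_i$. Summing over time and using $E_i\le r_i+\beta_i$, we obtain

$$\mathrm{Cost}\lesssim\mathbb E\sum_{t,i}\Big(\frac{r_i^2}{\pi_i}+n^2\kappa\,\pi_ir_i^2+n^2\pi_i'r_i^2\Big).$$

The quantity $\pi_ir_i^2$ is determined by $\mathcal W$, so $\kappa$ may be replaced by $\bar\kappa$ in this expectation. Now (13) and Lemma 2 bound the three terms by constant multiples of $n^{3/2}\,\mathrm{OPT}$, $n^{3/2}\log n\cdot\mathrm{OPT}$ and $n^{3/2}\,\mathrm{OPT}$. ∎

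### A.4 Proofs of Theorem 4 and Proposition 1

**Upper bounds.** Let $\mu_t=\sum_i\|g_i^t-g_i^{t-1}\|$, and write $\|a\|_*=(\mathbb E\sum_ta_t^2)^{1/2}$. Every sampler satisfies $\|g_i^t-g_i^{t-1}\|\le E_i^t+E_i^{t-1}$, with $E_i^0=0$. By (1), $\|\mu\|_*^2\le4\,\mathrm{OPT}$.

For the ideal sampler, let $S_t=\sum_iE_i^t$. Then $S_1=\mu_1$ and $S_{t+1}\le S_t-E^t_{i_t}+\mu_{t+1}$. Given the past,

$$\mathbb E(S_t-E_{i_t}^t)^2\le S_t^2-\sum_i(E_i^t)^2\le(1-1/n)S_t^2.$$

So $\|S\|_*\le\sqrt{1-1/n}\,\|S\|_*+\|\mu\|_*$. The cost is therefore $\|S\|_*^2\le4n^2\|\mu\|_*^2\le16n^2\,\mathrm{OPT}$.

Under uniform sampling, the same contraction holds for each entry separately. This gives $\|E_i\|_*^2\le4n^2\sum_t\|g_i^t-g_i^{t-1}\|^2$. The cost $n\sum_i\|E_i\|_*^2$ is then at most $16n^3\,\mathrm{OPT}$.

**Lower bound for the ideal sampler.** Let $k=\lfloor n/(40\ln n)\rfloor$. At step 1, $2k$ gradients move from 0 to 1. At step $k+1$, a fixed half of them return to 0. At that same step a stream of $n^6$ toggles between 0 and 1 begins, cycling over $N=\lfloor n/2\rfloor$ other datapoints. The block ends with Phase 3 of Appendix A.1.

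At each of the first $k$ steps, the comparator samples the next non-returning datapoint with probability $1-n^{-3}$, and uses the ideal distribution otherwise. Afterwards it uses the ideal sampler. The first $k$ steps cost at most $4k^3n^3\le n^6$. With probability at least $1-n^{-2}$, each later step costs at most 1, and it never costs more than $n^2$. The total is $O(n^6)$.

The ideal sampler draws a uniform $k$-subset of the $2k$ datapoints during the first $k$ steps. By symmetry, with probability at least $1/2$, the return leaves it with at least $k$ stale entries.

During the stream it never has more than $2k+1$ stale entries, each with error 1. A given toggle therefore meets a stale entry with probability at most $(1-\frac1{2k+1})^N\le n^{-9}$. If this never happens, every step creates one stale entry and removes one. The expected cost is thus at least $k^2n^6/3$.

Both tables are clean at the end of the block, so it can be repeated.

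**Lower bound for bandit samplers.** Let $k=\lfloor n/4\rfloor$. One uniformly chosen gradient runs through $1,2,\dots,k,k-1,\dots,0$, while the others stay at zero. Then $n^2$ all-zero steps follow. The comparator pays $2k$.

Run the bandit sampler on the all-zero sequence with the same randomness. The two runs agree until the chosen datapoint is sampled. At step $t\le k$ of the all-zero run, the set $U$ of datapoints not yet sampled in the block has at least $n/2$ elements. So the expected cost of step $t$ is at least

$$\frac1n\,\mathbb E\sum_{i\in U}\frac{t^2}{p_i^t}\ge\frac{nt^2}4.$$

The block therefore costs $\Omega(n^4)$. Repeat and rescale it as in Appendix A.1. ∎

**Proof of Proposition 1.** Use the least-squares realization in Remark 1. Up to a constant factor, the pseudo-variance is $\sum_iE_i^2(1/p_i-1)$. Fix an integer $A\ge2$. At step 1, both gradients move from 0 to 1. A uniformly chosen one then alternates between $1+A$ and $1$ for $A$ steps, while the other stays fixed.

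With probability $1/2$, an online sampler leaves the fixed entry stale at step 1. Until that entry is sampled, a step that gives it probability $p$ costs

$$\frac{1-p}p+\frac{A^2p}{1-p}\ge\max\{2A,\ A^2p\}.$$

Let $\theta$ be the conditional probability that it is ever sampled. The conditional expected cost is at least $\max\{2A^2(1-\theta),A^2\theta\}\ge2A^2/3$.

The comparator samples the fixed entry at step 1 with probability $1-1/A$, at cost at most $A$. If it misses, it samples uniformly until it succeeds, at expected cost $O(A^2)$. From then on it samples the moving entry, at zero cost. Its total is $O(A)$, and $A$ is arbitrary. ∎
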